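\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{geometry}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}
\title{Simultaneous confidence sets for ranks:\\ a short proof by pooling two centers at a time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A ranking of institutions built from noisy indicators should come with confidence intervals for the ranks. Al Mohamad, van Zwet, Goeman and Solari obtain such intervals by testing every ordering of the centers, ties included, with the likelihood ratio (LR) statistic and a $\chi^2$ quantile having one degree of freedom per equality. We give a short proof that these intervals have simultaneous coverage, for arbitrary centers and arbitrary known standard deviations. The observations are reached by Brownian paths started at the true centers, and two paths are pooled when they meet. Each pooling gains one degree of freedom and costs at most one squared standard Gaussian variable. No order-restricted distribution theory is needed. We also treat two companion claims, on testing only correctly ordered hypotheses and on Tukey's procedure. Both fail as originally stated, and we prove corrected versions in a few lines.
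\end{abstract}

\section{Introduction}
Hospitals and universities are routinely listed in league tables. The position of an institution in such a table is an estimate, and often an unstable one \cite{GS}. A reader therefore needs to know which other positions are compatible with the data, and needs this for all the institutions at once.

To be specific, we observe independent variables
\begin{equation}\label{eq:model}
y_i\sim\mathcal N(\mu_i,\sigma_i^2),\qquad i=1,\dots,n,
\end{equation}
with unknown centers $\mu_i$, possibly tied, and known $\sigma_i>0$. Given $\alpha\in(0,1)$, we want intervals which jointly contain the ranks of the centers with probability at least $1-\alpha$.

Earlier work falls into several groups. There are resampling methods, which have difficulties near ties \cite{HM}, empirical Bayes methods \cite{LL}, and methods based on pairwise comparisons \cite{HSD,Rising}. A fourth approach is due to Al Mohamad, van Zwet, Goeman and Solari \cite{Report}, hereafter \emph{the report}; see \cite{EJS} for the later journal version. It combines the partitioning principle \cite{FS} with the LR statistic. Its main result, drawn from its Propositions 4.1 and 6.1, is that plain $\chi^2$ critical values yield simultaneous confidence intervals. This is the result we prove.

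The argument in the report has a gap, because the local tests do not have level $\alpha$ (Example \ref{ex:level} below). The simplest correct route that we know goes through the LR test with data-dependent degrees of freedom. The validity of that test was conjectured in \cite{WD,IH}, proved by Al Mohamad, van Zwet, Cator and Goeman \cite{Adaptive}, and extended by Cox and Shi \cite{CS}. The proof in \cite[Section 2.4 of the arXiv version]{Adaptive} projects the data on a polar cone and conditions on the face containing the projection, with the help of three lemmas from \cite[Section 3.13]{SS}. It then needs a comparison inequality for shifted Gaussian vectors conditioned to lie in a cone, which is derived from polar coordinates and a correlation inequality.

Our proof uses none of these steps. It rests on the observation that coverage only requires the \emph{existence} of a suitable unrejected hypothesis. This hypothesis need not come from a constrained maximum likelihood fit, and we may construct it from the true centers and from extra randomness. An induction on $n$ then suffices, and its only outside ingredient is the strong Markov property of Brownian motion. The underlying process is known in probability: it is a system of coalescing Brownian motions \cite{Arratia} in which particles add their masses and slow down when they merge, as in Konarovskyi \cite{Kon}. We do not know of an earlier use of it for ranks.

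Sections \ref{sec:ranks} and \ref{sec:LR} describe the ranks and the procedure. Section \ref{sec:main} contains the whole proof of the main result. The last two sections do not depend on that proof. Section \ref{sec:short} corrects the computational shortcut of the report, and Section \ref{sec:tukey} deals with its representation of Tukey's method.

\section{Ranks and partitions}\label{sec:ranks}
\begin{definition}[set-ranks]
For $m\in\mathbb R^n$, let $R(m)$ be the set of permutations $p$ such that $m_{p(1)}\le\dots\le m_{p(n)}$. The set-rank of coordinate $i$ is the interval of integers
\[
r_i(m)=\{p^{-1}(i):p\in R(m)\}=\big[\,1+\#\{j:m_j<m_i\},\ n-\#\{j:m_j>m_i\}\,\big].
\]
\end{definition}
As in the report, a \emph{partition} is a hypothesis $H$ consisting of all vectors with a given pattern of equalities and strict inequalities, such as $\{\mu_2<\mu_1=\mu_3\}$. Its \emph{blocks} are the groups of tied indices. Every vector $m$ lies in exactly one partition, whose number of equalities is
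\[
d(m)=n-\#\{\text{distinct values among }m_1,\dots,m_n\}.
\]
Since $R$, $r_i$ and $d$ are constant on $H$, we also write $R(H)$, $r_i(H)$ and $d(H)$.

The closure of the partition containing $\mu$ is
\[
C(\mu)=\{m\in\mathbb R^n:\ m_i\le m_j\text{ whenever }\mu_i\le\mu_j\}.
\]
Its elements may have more ties than $\mu$, but they reverse no inequality. Directly from the definitions,
\begin{equation}\label{eq:incl}
m\in C(\mu)\quad\Longrightarrow\quad C(m)\subset C(\mu)\ \text{ and }\ R(\mu)\subset R(m).
\end{equation}

\section{The likelihood ratio procedure}\label{sec:LR}
Let $q_k$ be the quantile of order $1-\alpha$ of $\chi^2(k)$, where $\chi^2(0)$ is the point mass at $0$ and $q_0=0$. Write $\|x\|_\sigma^2=\sum_i x_i^2/\sigma_i^2$. The procedure rejects a partition $H$ when
\begin{equation}\label{eq:test}
LR(H):=\inf_{m\in H}\|y-m\|_\sigma^2>q_{d(H)}.
\end{equation}
The confidence set $S$ for the ranking is the union of $R(H)$ over all unrejected partitions. The confidence interval $I_i$ for center $i$ is the smallest interval containing $r_i(H)$ for all of them.

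If each test \eqref{eq:test} had level $\alpha$, coverage would be immediate, since the true partition would survive with probability at least $1-\alpha$. This is not the case.

\begin{example}[the true partition is rejected too often]\label{ex:level}
Take $n=3$, $\sigma_i=1$ and $H=\{\mu_1<\mu_2=\mu_3\}$. Then
\[
LR(H)=\tfrac12(y_2-y_3)^2+\tfrac23\max\big(y_1-\tfrac{y_2+y_3}{2},\,0\big)^2,
\]
and the two terms are independent. As $\mu_2-\mu_1\downarrow0$ within $H$, the law of $LR(H)$ tends to an equal mixture of $\chi^2(1)$ and $\chi^2(2)$. For $\alpha=0.05$, the rejection probability tends to $(\alpha+e^{-q_1/2})/2\approx0.098$. The reason is that inequality (6.1) of the report holds in the opposite direction.
\end{example}
By \eqref{eq:incl}, however, it is enough that \emph{some} partition inside $C(\mu)$ survives.

\section{Simultaneous coverage by pooling two centers at a time}\label{sec:main}
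\emph{Which partition survives?} Think of three centers $A<B<C$, and let each of them travel to its observation along a Brownian path during one unit of time. If no paths meet, the observations are in the true order and the true partition has $LR=0$. If $B$ and $C$ meet at time $\tau$, we tie them and follow their weighted average from then on. Their difference restarts from zero, is independent of this average, and has only time $1-\tau$ left to grow. The tie thus adds $(1-\tau)Z^2\le Z^2$ to the LR statistic, with $Z$ standard Gaussian, and it adds one degree of freedom to the critical value. We are left with the same problem for one center fewer.

The following lemma makes this precise. The variable $W$ accounts for the ties already made, and $s$ is the remaining time.

\begin{lemma}\label{lem:pool}
Let $0<s\le1$ and let $k\ge0$ be an integer. Let $W\sim\chi^2(k)$ and $y_i\sim\mathcal N(\mu_i,s\sigma_i^2)$, $i=1,\dots,n$, be independent. With probability at least $1-\alpha$, there exists $m\in C(\mu)$ such that
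\begin{equation}\label{eq:goal}
W+\|y-m\|_\sigma^2\le q_{k+d(m)}.
\end{equation}
\end{lemma}
\begin{proof}
We use induction on $n$, for all $\mu,\sigma,s,k$ at once. Realize $y$ as $Y(s)$, where $Y_i(t)=\mu_i+\sigma_iB_i(t)$ and the $B_i$ are standard Brownian motions, independent of each other and of $W$. Let $\tau\in[0,\infty]$ be the first time at which two coordinates of $Y$ are equal. By continuity, $Y(t)\in C(\mu)$ for all finite $t\le\tau$. The event $\tau=s$ has probability zero, since $y$ almost surely has no ties. We condition on the path up to time $\min(\tau,s)$ and bound the conditional probability in each of the two remaining cases.

If $\tau>s$, take $m=y$. Then $d(m)=0$ and \eqref{eq:goal} reads $W\le q_k$, which has probability at least $1-\alpha$. This also settles $n=1$, where $\tau=\infty$.

If $\tau<s$, put $\nu=Y(\tau)$ and $s'=s-\tau\in(0,1]$, and relabel so that $\nu_{n-1}=\nu_n$. By the strong Markov property,\footnote{After an almost surely finite stopping time, here $\min(\tau,s)$, the increments of a Brownian motion in $\mathbb R^n$ form a Brownian motion independent of the past \cite[Section 2.2]{MP}.} the $y_i$ are conditionally $\mathcal N(\nu_i,s'\sigma_i^2)$, independent of each other and of $W$. Define
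\[
\frac1{\bar\sigma^2}=\frac1{\sigma_{n-1}^2}+\frac1{\sigma_n^2},\qquad
\bar y=\bar\sigma^2\Big(\frac{y_{n-1}}{\sigma_{n-1}^2}+\frac{y_n}{\sigma_n^2}\Big),\qquad
Z=\frac{y_n-y_{n-1}}{\sqrt{s'(\sigma_{n-1}^2+\sigma_n^2)}}.
\]
The variables $\bar y\sim\mathcal N(\nu_{n-1},s'\bar\sigma^2)$ and $Z\sim\mathcal N(0,1)$ are jointly Gaussian and uncorrelated, hence independent. For every real $c$,
\begin{equation}\label{eq:two}
\frac{(y_{n-1}-c)^2}{\sigma_{n-1}^2}+\frac{(y_n-c)^2}{\sigma_n^2}=\frac{(\bar y-c)^2}{\bar\sigma^2}+s'Z^2 .
\end{equation}
Apply the induction hypothesis to $y'=(y_1,\dots,y_{n-2},\bar y)$, with $\sigma'=(\sigma_1,\dots,\sigma_{n-2},\bar\sigma)$, time $s'$, and $W+Z^2\sim\chi^2(k+1)$ in place of $W$. With probability at least $1-\alpha$, there is $m'\in C(\nu_1,\dots,\nu_{n-1})$ such that
\[
W+Z^2+\|y'-m'\|_{\sigma'}^2\le q_{k+1+d(m')}.
\]
Repeating the last coordinate of $m'$ gives a vector $m\in C(\nu)\subset C(\mu)$ with $d(m)=d(m')+1$. By \eqref{eq:two}, $\|y-m\|_\sigma^2\le Z^2+\|y'-m'\|_{\sigma'}^2$, so $m$ satisfies \eqref{eq:goal}.
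\end{proof}

The main result follows at once.

\begin{theorem}\label{thm:main}
In model \eqref{eq:model}, for all $\mu\in\mathbb R^n$, all $\sigma_1,\dots,\sigma_n>0$ and all $\alpha\in(0,1)$, the procedure \eqref{eq:test} satisfies
\[
\mathbb P\big(r_i(\mu)\subset I_i\text{ for all }i\big)\ \ge\ \mathbb P\big(R(\mu)\subset S\big)\ \ge\ 1-\alpha .
\]
\end{theorem}
\begin{proof}
Take $s=1$ and $k=0$ in Lemma \ref{lem:pool}. With probability at least $1-\alpha$, some $m\in C(\mu)$ has $\|y-m\|_\sigma^2\le q_{d(m)}$. The partition containing $m$ is then not rejected, so $R(\mu)\subset R(m)\subset S$ by \eqref{eq:incl}. Finally, $R(\mu)\subset S$ implies $r_i(\mu)\subset I_i$ for every $i$, by the definition of the set-ranks.
\end{proof}

\begin{remark}[other critical values]
Raising critical values can only enlarge $S$. Hence the theorem also covers the mixture quantiles of Section 6 of the report and the data-dependent quantiles of \cite{Adaptive}, both of which are at least $q_{d(H)}$. We have not reproved the theorem of \cite{Adaptive} on the level of a single test. The proof above shows that the ranking problem does not need it.
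\end{remark}

\section{Shortcuts}\label{sec:short}
From now on $n\ge2$ and the observations are distinct, as they are almost surely. A partition is \emph{correctly ordered} on a set of indices $J$ if its vectors satisfy $m_j\le m_l$ whenever $j,l\in J$ and $y_j<y_l$. Proposition 7.1 of the report asserts that one may test only the partitions that are correctly ordered on all the indices. This is false, and Theorem \ref{thm:main} does not extend to the procedure so restricted.

\begin{example}[the intervals change]
Let $\sigma_i=1$, $\alpha=0.05$ and $y=(0,\,0.1,\,2.9,\,3)$. The vector $m=(2,\,0.1,\,2,\,2)$ has $\|y-m\|_\sigma^2=5.81<q_2\approx5.99$, so $4\in I_1$. The only correctly ordered partition giving rank $4$ to the first center is $\mu_1=\dots=\mu_4$. It is rejected, since its LR is $8.42>q_3\approx7.81$.
\end{example}

\begin{example}[coverage can be lost]
Let $\mu=(-2M,-M,0,M,2M)$ and $\sigma=(1,1,M^2,1,1)$, with $M\to\infty$. With probability tending to one, $y_3$ is the smallest or the largest observation, and every partition tying two of the other four centers is rejected. The restricted procedure then gives the third center an interval inside $[1,2]$ or inside $[4,5]$. The true rank is $3$, so the coverage tends to zero.
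\end{example}

The purpose of the shortcut was to make the number of tests exponential instead of super exponential. This can still be done.

\begin{proposition}\label{prop:short}
\textup{(a)} To compute $I_i$, it suffices to test the partitions that are correctly ordered outside the block containing $i$. At most $n3^n$ tests give all the intervals.

\textup{(b)} If the $\sigma_j$ are equal, it suffices to test those that are correctly ordered outside $\{i\}$. At most $n^22^{n-1}$ tests give all the intervals.
\end{proposition}
\begin{proof}
Let $H$ be unrejected, and let $m$ attain $LR(H)$ in the closure of $H$. Then $d(m)\ge d(H)$ and $r_i(H)\subset r_i(m)$. As $q_k$ increases with $k$, it is enough to find $m'$ in a partition of the stated kind with
\begin{equation}\label{eq:better}
\|y-m'\|_\sigma\le\|y-m\|_\sigma,\qquad d(m')\ge d(m),\qquad r_i(m)\subset r_i(m').
\end{equation}

(a) Let $V=\{m_1,\dots,m_n\}$ and $c=m_i$. Move each $m_j<c$ to a point of $V\cap(-\infty,c]$ nearest to $y_j$, and each $m_j>c$ to a point of $V\cap[c,\infty)$ nearest to $y_j$. No distance grows, no new value appears, and no coordinate leaves or crosses $c$. This gives \eqref{eq:better}. If $m'_j\ne c$, then $y_j$ lies on the same side of $c$ as $m'_j$, so $m'_j$ is nearest to $y_j$ in all of $V$. Nearest points are nondecreasing in $y_j$, so $m'$ is correctly ordered outside the block of $i$.

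For the count, read the indices in the empirical order. Each one joins the exceptional block, opens a new ordinary block, or joins the last ordinary block. The exceptional block then has at most $n$ possible positions.

(b) Permute the values $m_j$, $j\ne i$, into the order of the $y_j$. This changes neither $d$ nor $r_i$, and it does not increase the distance, by the rearrangement inequality. There are $n$ choices of $i$, $2^{n-2}$ correctly ordered partitions of the other indices, and fewer than $2n$ places to insert $i$.
\end{proof}

\begin{remark}
Reassignment to the nearest value is the familiar step of least squares clustering \cite{Lloyd}. To our knowledge, the journal version \cite{EJS} already adds permuted hypotheses to the correctly ordered ones when the standard deviations are equal. We therefore claim no priority for part (b), nor for noticing that the report needs corrections.
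\end{remark}

\section{Tukey's procedure as a partitioning procedure}\label{sec:tukey}
Put $s_{ab}=(\sigma_a^2+\sigma_b^2)^{1/2}$, and let $q$ be the quantile of order $1-\alpha$ of
\[
\max_{a,b}\ |(y_a-\mu_a)-(y_b-\mu_b)|/s_{ab}.
\]
Write $a\prec b$ when $y_b-y_a>qs_{ab}$. This relation is transitive, because $s_{ac}\le s_{ab}+s_{bc}$. Tukey's intervals for the ranks \cite{HSD} are $[L_i,U_i]$, with
\[
L_i=1+\#\{j:j\prec i\},\qquad U_i=n-\#\{j:i\prec j\}.
\]

Proposition 10.1 of the report recovers them from the following \emph{block test} of a partition $H$. Merge adjacent blocks as long as the largest observation of one exceeds the smallest observation of the next. Then reject if some block contains a pair $a\prec b$ in which $y_a$ is the smallest observation of the block.

The equivalence can fail for unequal standard deviations. Take $y=(0,1,2)$ and $\sigma=(M,1/M,1/M)$ with $M$ large; $q$ stays between the two-sided Gaussian critical values at levels $\alpha$ and $\alpha/3$. The only related pair is $2\prec3$. The block test retains $\mu_1=\mu_2=\mu_3$ and gives $[1,3]$ to every center, whereas $U_2=2$.

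For the general case we use the \emph{pair test}, which rejects $H$ if there are $a\prec b$ for which $H$ asserts $\mu_b\le\mu_a$. It has level $\alpha$ by the choice of $q$.

\begin{proposition}
The partitioning procedure yields exactly the intervals $[L_i,U_i]$ when it is run
\textup{(a)} with the block test, for equal standard deviations, or
\textup{(b)} with the pair test, for arbitrary standard deviations.
\end{proposition}
\begin{proof}
In both cases, an unrejected $H$ places $a$ strictly below $b$ whenever $a\prec b$. In case (b) this is the definition. In case (a), $a$ and $b$ would otherwise end in the same merged block, whose range would exceed the common threshold $qs_{ab}$. Hence $r_i(H)\subset[L_i,U_i]$. By symmetry, it remains to find an unrejected partition giving rank $U_i$ to center $i$.

(a) Number the observations increasingly, so that $U_i=\max\{j:y_j-y_i\le qs_{ij}\}$. Take the correctly ordered partition which ties $i,\dots,U_i$ and nothing else.

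(b) List first the indices $j\ne i$ with $i\not\prec j$, then $i$, then the indices with $i\prec j$, each group in the empirical order. By transitivity, $a$ comes before $b$ whenever $a\prec b$. The corresponding partition without ties is not rejected, and it puts $i$ at position $U_i$.
\end{proof}
Part (b) uses the standard description of the positions that an element can take in the linear extensions of a partial order. Rising \cite{Rising} applied that description to confidence intervals for ranks.

\begin{thebibliography}{99}
\bibitem{HSD} D. Al Mohamad, J. J. Goeman and E. W. van Zwet. An improvement of Tukey's HSD with application to ranking institutions. arXiv:1708.02428, 2017.
\bibitem{Adaptive} D. Al Mohamad, E. W. van Zwet, E. A. Cator and J. J. Goeman. Adaptive critical value for constrained likelihood ratio testing. \emph{Biometrika} 107, 2020. arXiv:1806.01325.
\bibitem{Report} D. Al Mohamad, E. W. van Zwet, J. J. Goeman and A. Solari. Simultaneous confidence sets for ranks using the partitioning principle -- Technical report. arXiv:1708.02729, 2017.
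\bibitem{EJS} D. Al Mohamad, E. van Zwet, A. Solari and J. Goeman. Simultaneous confidence intervals for ranks using the partitioning principle. \emph{Electron. J. Stat.} 15, 2608--2646, 2021.
\bibitem{Arratia} R. Arratia. \emph{Coalescing Brownian motions on the line}. PhD thesis, University of Wisconsin--Madison, 1979.
\bibitem{CS} G. Cox and X. Shi. Simple adaptive size-exact testing for full-vector and subvector inference in moment inequality models. \emph{Rev. Econ. Stud.} 90, 2023. arXiv:1907.06317.
\bibitem{FS} H. Finner and K. Strassburger. The partitioning principle: a powerful tool in multiple decision theory. \emph{Ann. Statist.} 30, 2002.
\bibitem{GS} H. Goldstein and D. J. Spiegelhalter. League tables and their limitations: statistical issues in comparisons of institutional performance. \emph{J. R. Stat. Soc. A} 159, 1996.
\bibitem{HM} P. Hall and H. Miller. Using the bootstrap to quantify the authority of an empirical ranking. \emph{Ann. Statist.} 37, 2009.
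\bibitem{IH} G. J. Iverson and S. A. Harp. A conditional likelihood ratio test for order restrictions in exponential families. \emph{Math. Social Sci.} 14, 1987.
\bibitem{Kon} V. Konarovskyi. A system of coalescing heavy diffusion particles on the real line. \emph{Ann. Probab.} 45, 2017.
\bibitem{LL} N. M. Laird and T. A. Louis. Empirical Bayes ranking methods. \emph{J. Educ. Stat.} 14, 1989.
\bibitem{Lloyd} S. P. Lloyd. Least squares quantization in PCM. \emph{IEEE Trans. Inform. Theory} 28, 1982.
\bibitem{MP} P. M\"orters and Y. Peres. \emph{Brownian Motion}. Cambridge University Press, 2010.
\bibitem{Rising} J. Rising. Uncertainty in ranking. arXiv:2107.03459, 2021.
\bibitem{SS} M. J. Silvapulle and P. K. Sen. \emph{Constrained Statistical Inference}. Wiley, 2004.
\bibitem{WD} P. C. Wollan and R. L. Dykstra. Conditional tests with an order restriction as a null hypothesis. In \emph{Advances in Order Restricted Statistical Inference}. Springer, 1986.
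\end{thebibliography}
\end{document}
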